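# On a One-Step Proof of the Bayes Consistency of Maximum Margin Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum margin Bayesian networks (MMBNs) are classifiers whose parameters maximize a product of clipped probability ratios. Tschiatschek and Pernkopf (2013) proved that discrete MMBNs with fully connected graphs are Bayes consistent for two classes, and for more classes if every feature vector has a dominant class. We give a shorter, self-contained proof. It rests on one operation: multiply a single entry of the joint distribution by the margin parameter. This operation treats two classes and many classes alike, and it treats wrong decisions and ties alike. Neither an optimal network nor the optimal objective value has to be computed. The proof works under a slightly weaker condition on the true distribution, and we show that this condition cannot be weakened further.

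## 1 INTRODUCTION

Maximum margin Bayesian networks (MMBNs) go back to Guo et al. (2005) and were reformulated by Pernkopf et al. (2012). Their parameters are chosen so that the label of each training sample is, as far as possible, more probable than every competing label by a prescribed factor. A basic question about such a method is whether it is Bayes consistent, i.e. whether its error approaches the smallest possible error as the training set grows.

For fully connected graphs, Tschiatschek and Pernkopf (2013) gave a positive answer for two classes. They did the same for more classes, provided that at every feature vector some class is more probable than all others together. The latter condition is also known from the multi-class hinge loss of Crammer and Singer (2001), which is the MMBN objective in logarithmic form (see Zhang, 2004; Liu, 2007).

The earlier arguments are mainly of two kinds. Exchange arguments improve a misclassifying solution, using one construction for a wrong decision and another for a tie (Tschiatschek and Pernkopf, 2013; Shi et al., 2014). Other arguments solve the optimization problem at each feature vector and inspect the solutions (Liu, 2007; Lapin et al., 2016). We keep the proof by contradiction of the first kind, but use an improvement step that needs no cases. Our results are:

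1. A one-step proof that a fully connected MMBN follows every absolute majority in the training set.
2. As a consequence, the full consistency theorem of Tschiatschek and Pernkopf, with one proof for both of its parts.
3. A converse, showing that the condition used in this proof is necessary for all MMBN classifiers to be consistent.

Section 2 fixes the notation and Section 3 recalls the definitions of MMBNs. Section 4 contains the proof and states the converse. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 BACKGROUND

Let $C$ be the class variable and $\mathbf{X}=(X_1,\ldots,X_L)$ the vector of features. They take values in finite sets $\mathrm{sp}(C)$ and $\mathrm{sp}(\mathbf{X})$, where $|\mathrm{sp}(C)|\ge 2$, and follow a *true distribution* $\mathrm{P}^*(C,\mathbf{X})$. The training set of size $N$ consists of the first $N$ terms of an i.i.d. sequence $(c^{(n)},\mathbf{x}^{(n)})$ drawn from $\mathrm{P}^*$.

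Every joint distribution $\mathrm{P}$ defines a classifier $h_{\mathrm{P}}$. On input $\mathbf{x}$, it returns a uniformly random element of

$$[C|\mathbf{x}]_{\mathrm{P}}=\Big\{c \;\Big|\; \mathrm{P}(c,\mathbf{x})=\max_{c'}\mathrm{P}(c',\mathbf{x})\Big\}. \tag{1}$$

Its *generalization error* $\mathrm{Err}(h_{\mathrm{P}})$ is the probability of misclassifying a fresh sample from $\mathrm{P}^*$. Hence

$$\mathrm{Err}(h_{\mathrm{P}})-\mathrm{Err}(h_{\mathrm{P}^*})=\sum_{\mathbf{x}}\Bigg(\max_c \mathrm{P}^*(c,\mathbf{x})-\frac{1}{|[C|\mathbf{x}]_{\mathrm{P}}|}\sum_{c\in[C|\mathbf{x}]_{\mathrm{P}}}\mathrm{P}^*(c,\mathbf{x})\Bigg). \tag{2}$$

All terms are nonnegative, and $h_{\mathrm{P}^*}$ is called the *Bayes optimal classifier*.

A Bayesian network on a directed acyclic graph $\mathcal{G}$ with nodes $C,X_1,\ldots,X_L$ specifies a joint distribution as the product of the conditional probabilities of the nodes given their parents. We identify a network with this distribution and write $\mathcal{B}(\mathcal{G})$ for the set of networks on $\mathcal{G}$. The graph is *fully connected* if the parents of each $X_i$ are $C,X_1,\ldots,X_{i-1}$. By the chain rule, $\mathcal{B}(\mathcal{G})$ then contains every joint distribution.

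**Definition 1** (Bayes Consistency)**.** *Let $\mathrm{P}_N\in\mathcal{B}(\mathcal{G})$ be learned from the training set of size $N$. The classifiers $h_{\mathrm{P}_N}$ are* Bayes consistent *if, almost surely,*

$$\lim_{N\to\infty}\mathrm{Err}(h_{\mathrm{P}_N})=\inf_{\mathrm{P}\in\mathcal{B}(\mathcal{G})}\mathrm{Err}(h_{\mathrm{P}}). \tag{3}$$

For a fully connected graph, the infimum equals $\mathrm{Err}(h_{\mathrm{P}^*})$.

## 3 MAXIMUM MARGIN BAYESIAN NETWORKS

The consistency theorem concerns the formulation of Pernkopf et al. (2012). We state it first, and then explain why the formulation of Guo et al. (2005) is covered as well.

### 3.1 Formulation by Pernkopf et al.

The *margin* of a sample $(c,\mathbf{x})$ under $\mathrm{P}$ is

$$\widetilde d^{\,\mathrm{P}}(c,\mathbf{x})=\frac{\mathrm{P}(c,\mathbf{x})}{\max_{c'\ne c}\mathrm{P}(c',\mathbf{x})}. \tag{4}$$

We read this ratio as $0$ if the numerator vanishes, and as $\infty$ if only the denominator does. (All proofs below remain valid if only strictly positive networks are admitted.) Thus $[C|\mathbf{x}]_{\mathrm{P}}=\{c\}$ if and only if $\widetilde d^{\,\mathrm{P}}(c,\mathbf{x})>1$.

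**Definition 2** (Maximum Margin Bayesian Network)**.** *Given $\widetilde\gamma>1$, an* MMBN *on $\mathcal{G}$ is a maximizer over $\mathcal{B}(\mathcal{G})$ of*

$$M(\mathrm{P})=\prod_{n=1}^N\min\Big(\widetilde\gamma,\ \widetilde d^{\,\mathrm{P}}(c^{(n)},\mathbf{x}^{(n)})\Big). \tag{5}$$

### 3.2 Formulation by Guo et al.

Here the margin parameter is learned too. For a trade-off parameter $B>0$, one minimizes

$$\frac{1}{2\gamma^2}+B\sum_{n=1}^N\max\Big(0,\ \gamma-\log\widetilde d^{\,\mathrm{P}}(c^{(n)},\mathbf{x}^{(n)})\Big) \tag{6}$$

over $\gamma>0$ and $\mathrm{P}\in\mathcal{B}(\mathcal{G})$. With $\widetilde\gamma=e^\gamma$, the sum equals $N\gamma-\log M(\mathrm{P})$. Every solution is therefore an MMBN for some data-dependent $\widetilde\gamma>1$. Theorem 1 below holds for all $\widetilde\gamma>1$ simultaneously, so it applies to these solutions.

## 4 THEORETICAL RESULTS

### 4.1 Bayes Consistency of Fully Connected MMBNs

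We first show that an MMBN follows every absolute majority in the training set, and then let the training set grow. Define the *lead* $\Delta_N(a,\mathbf{x})$ of class $a$ at $\mathbf{x}$ as the number of training samples $(a,\mathbf{x})$ minus the number of training samples $(c,\mathbf{x})$ with $c\ne a$.

**Lemma 1** (Majority vote)**.** *Let $\mathrm{P}$ be an MMBN on a fully connected graph, for any training set and any $\widetilde\gamma>1$. If $\Delta_N(a,\mathbf{x})>0$, then $[C|\mathbf{x}]_{\mathrm{P}}=\{a\}$.*

*Proof.* We have $M(\mathrm{P})\ge1$, since the uniform distribution has objective $1$. Suppose that $\widetilde d^{\,\mathrm{P}}(a,\mathbf{x})\le 1$. Multiply the single entry $\mathrm{P}(a,\mathbf{x})$ by $\widetilde\gamma$ and normalize, obtaining $\mathrm{P}'\in\mathcal{B}(\mathcal{G})$. The normalization cancels in (4), so only samples with features $\mathbf{x}$ are affected.

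Each sample $(a,\mathbf{x})$ gains exactly a factor $\widetilde\gamma$ in (5), because its new margin is still at most $\widetilde\gamma$. Each sample $(c,\mathbf{x})$ with $c\neq a$ loses at most a factor $\widetilde\gamma$, because its denominator in (4) grows by at most that factor and $\min(\widetilde\gamma,u/\widetilde\gamma)\ge\min(\widetilde\gamma,u)/\widetilde\gamma$. Hence

$$M(\mathrm{P}')\ \ge\ \widetilde\gamma^{\,\Delta_N(a,\mathbf{x})}\,M(\mathrm{P})\ >\ M(\mathrm{P}), \tag{7}$$

a contradiction. □

Call a class $a$ *dominant* at $\mathbf{x}$ if

$$\mathrm{P}^*(a,\mathbf{x})>\sum_{c\ne a}\mathrm{P}^*(c,\mathbf{x}). \tag{8}$$

Parts (a) and (b) of the next statement form Theorem 1 of Tschiatschek and Pernkopf (2013). Both are special cases of part (c), since two classes are either equally probable or one of them is dominant.

**Theorem 1.** *On a fully connected graph, every sequence of MMBN classifiers is Bayes consistent under each of the following conditions:*

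(a) *There are two classes.*

(b) *There are more than two classes, and every $\mathbf{x}$ has a dominant class.*

(c) *At every $\mathbf{x}$, either some class is dominant or $\mathrm{P}^*(c,\mathbf{x})$ does not depend on $c$.*

*In fact, almost surely there is an $N_0$ such that $\mathrm{Err}(h_{\mathrm{P}})=\mathrm{Err}(h_{\mathrm{P}^*})$ for all $N\ge N_0$, all $\widetilde\gamma>1$ and all corresponding MMBNs $\mathrm{P}$.*

*Proof.* Assume (c). If $a$ is dominant at $\mathbf{x}$, the strong law of large numbers gives, almost surely,

$$\frac{\Delta_N(a,\mathbf{x})}{N}\ \to\ \mathrm{P}^*(a,\mathbf{x})-\sum_{c\ne a}\mathrm{P}^*(c,\mathbf{x})\ >\ 0. \tag{9}$$

So these finitely many leads are all positive from some $N_0$ on, and by Lemma 1 the corresponding terms of (2) vanish. At every other $\mathbf{x}$, all classes are equally probable, and the term vanishes for any classifier. □

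*Remark.* Consistency also holds if $\mathrm{sp}(\mathbf{X})$ is countably infinite. In Lemma 1, replace the uniform distribution by any positive distribution that does not depend on $c$. Almost surely, each term of (2) is then eventually zero. The term at $\mathbf{x}$ is at most $\mathrm{P}^*(\mathbf{x})$, so the sum tends to zero by dominated convergence.

### 4.2 The Condition Cannot Be Weakened

The short proof reaches every true distribution for which the conclusion of Theorem 1 holds.

**Theorem 2.** *Let $\mathcal{G}$ be fully connected and $\widetilde\gamma>1$. If $\mathrm{P}^*$ violates condition* (c)*, then there is a sequence of MMBNs for which* (3) *fails almost surely.*

The proof is deferred to Appendix A. The failure of the hinge loss when all class posteriors are below $1/2$ is known (Zhang, 2004; Liu, 2007), and Tschiatschek and Pernkopf (2013) give such an example for MMBNs. Theorem 2 also covers boundary cases such as the posterior $(1/2,1/4,1/4)$. In particular, the inequality in (8) has to be strict.

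## 5 DISCUSSION

The closest earlier proof is that of Tschiatschek and Pernkopf (2013), from which we take the plan of first analyzing a fixed training set and then passing to the limit. They use one lemma for two classes and another, proved in supplementary material, for more classes. Already for two classes, their argument has two cases. If a wrong class wins, two probabilities are swapped. If there is a tie, a swap changes nothing, so the posterior is overwritten with an explicit new one. Shi et al. (2014), who treat mixtures of the hinge loss and the log loss, distinguish the same two cases. They resolve ties by an additive perturbation and estimates of logarithms.

Lemma 1 avoids these distinctions because it does not try to repair the decision. The network $\mathrm{P}'$ may still misclassify $\mathbf{x}$, and only needs to have a larger objective. It is therefore irrelevant which classes $\mathrm{P}$ prefers to $a$, how many of them there are, and whether they are tied. Varying one coordinate is a standard test of optimality. What we add is the observation that one step of size $\widetilde\gamma$, in the coordinate of the majority class, is the whole argument.

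The second approach computes the optimum at each feature vector (Zhang, 2004; Liu, 2007; Lapin et al., 2016). The shortest version known to us splits the objective over feature vectors, bounds all margins in terms of the largest one, and exhibits a distribution attaining the bound. These steps appear in Appendix A. To obtain a statement about *every* maximizer, one must then also analyze the case of equality. The proof of Lemma 1 needs none of these four steps.

Consistency under a dominant class also follows from an excess risk bound for classification with a reject option (Ramaswamy et al., 2015), and it has been extended to metric losses (Nowak-Vila et al., 2022). For tree metrics, Fei and Luo (2026) control all minimizers through transport duality and complementary slackness. These works answer broader questions, and their tools are not required for Theorem 1.

## 6 CONCLUSION

We derived the Bayes consistency of fully connected MMBNs from one rescaling step and the law of large numbers. The argument covers any number of classes, every maximizer and every choice of the margin parameter, including a choice by cross-validation.

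Full connectivity enters Lemma 1 only through the freedom to rescale a single joint probability. Sparser graphs lack this freedom in general, and for naive Bayes structures Tschiatschek and Pernkopf (2013) show that consistency can fail.

## A PROOF OF THEOREM 2

*Proof.* We first exhibit an MMBN, following the known computation for the hinge loss (Liu, 2007; Lapin et al., 2016). Let

$$\mathrm{Q}_N(c,\mathbf{x})\ \propto\ \begin{cases}\widetilde\gamma & \text{if } \Delta_N(c,\mathbf{x})>0,\\ 1&\text{otherwise,}\end{cases} \tag{10}$$

and put $k(\mathbf{x})=\max(0,\max_c\Delta_N(c,\mathbf{x}))$. At most one class has a positive lead at $\mathbf{x}$. If there is one, its margin under $\mathrm{Q}_N$ is $\widetilde\gamma$ and all other margins at $\mathbf{x}$ are $1/\widetilde\gamma$. If there is none, all margins at $\mathbf{x}$ are $1$. So the samples with features $\mathbf{x}$ contribute the factor $\widetilde\gamma^{\,k(\mathbf{x})}$ to $M(\mathrm{Q}_N)$.

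Now let $\mathrm{P}$ be any network with $M(\mathrm{P})>0$, and let $\mathbf{x}$ occur in the training set. Choose $b\in[C|\mathbf{x}]_{\mathrm{P}}$ and put $t=\min(\widetilde\gamma,\widetilde d^{\,\mathrm{P}}(b,\mathbf{x}))$, so that $1\le t\le\widetilde\gamma$. Every class $c\ne b$ has margin $\mathrm{P}(c,\mathbf{x})/\mathrm{P}(b,\mathbf{x})\le 1/t$. The samples with features $\mathbf{x}$ therefore contribute at most

$$t^{\,\Delta_N(b,\mathbf{x})}\le\widetilde\gamma^{\,k(\mathbf{x})} \tag{11}$$

to $M(\mathrm{P})$. Thus $\mathrm{Q}_N$ is an MMBN.

Next, fix an $\mathbf{x}$ at which (c) fails. Then $\mathrm{P}^*(\mathbf{x})>0$ and $\mathrm{P}^*(c|\mathbf{x})\le 1/2$ for all $c$. We claim that, almost surely, there are infinitely many $N$ for which no class has a positive lead at $\mathbf{x}$.

**Case 1.** All posteriors at $\mathbf{x}$ are below $1/2$. By the strong law of large numbers, all leads at $\mathbf{x}$ are eventually negative.

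**Case 2.** Some class $a$ has $\mathrm{P}^*(a|\mathbf{x})=1/2$. Almost surely $\mathbf{x}$ occurs infinitely often, and along these occurrences $\Delta_N(a,\mathbf{x})$ is a simple symmetric random walk on the integers. Such a walk almost surely returns to zero infinitely often (Pólya, 1921). At each return, $a$ labels exactly half of the samples with features $\mathbf{x}$, so no class has a positive lead.

This proves the claim. For each such $N$, the value $\mathrm{Q}_N(c,\mathbf{x})$ does not depend on $c$, and (2) gives

$$\mathrm{Err}(h_{\mathrm{Q}_N})-\mathrm{Err}(h_{\mathrm{P}^*})\ \ge\ \max_c\mathrm{P}^*(c,\mathbf{x})-\frac{\mathrm{P}^*(\mathbf{x})}{|\mathrm{sp}(C)|}. \tag{12}$$

The right-hand side does not depend on $N$, and it is positive because $\mathrm{P}^*(c,\mathbf{x})$ is not constant in $c$. □
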